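# EDA without the Nesting Hypothesis: Population Bounds and a Sharp Limsup Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gelly, Teytaud and Gagné gave a geometric rate for an Estimation of Distribution Algorithm (EDA) when the sublevel sets of the fitness lie in a family $F$ of VC-dimension $V$ and satisfy a strong nesting hypothesis. We remove the nesting hypothesis, and only ask that each sublevel set of measure $\epsilon$ be contained in a member of $F$ of measure at most $C\epsilon^\beta$. The fitness has no plateau; $F$, $V\ge2$, $C$ and $\beta$ are known; only evaluations are counted. We give an EDA and a non-asymptotic bound on the product of the population sizes it needs over any set of generations. For $\beta=1$, the fraction of the domain that beats the best of $m$ evaluated points is then almost surely at most $m^{-\omega_V+o(1)}$ along a sequence of budgets $m$, where $\omega_V=V^{V/(V-1)}/(V-1)$. Random search has exponent 1. In the worst case over $F$, no algorithm exceeds $\omega_V$, and no exponent above 1 holds at all large budgets. For $\beta<1$, we determine the exponent up to a shift of $V$ by one.

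## I. INTRODUCTION

When one evaluation of a fitness $f$ is a long simulation or a physical experiment, the resource to be bounded is the number of evaluations. A natural measure of progress is the *quantile* $u_m$, the fraction of the domain on which $f$ is smaller than at each of the first $m$ evaluated points. Random search gives $u_m$ of order $1/m$. An EDA tries to do better by learning where to sample.

Gelly, Teytaud and Gagné [1] studied the following scheme, called EDAL, for a family $F$ of VC-dimension $V$:

1. Draw a population uniformly in the current set $D_n$.
2. Choose $D_{n+1}\subset D_n$ in $F$ that separates the best fraction $\eta$ of the population from the rest, and repeat.

They make three assumptions. H1 says that the sublevel sets of $f$ belong to $F$. H2, the nesting hypothesis, says that whenever a member of $F$ covers most of a sublevel set, its own best fraction $\eta$ is exactly a sublevel set. H3 says that the population is large compared with the tolerance in H2. They conclude that $D_n$ keeps the optimum and shrinks geometrically, and their argument gives the same rate for the quantile. They regard H2 as far too strong and leave its relaxation to later work.

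Later analyses use other conditions in place of H2. Yu, Qian and Hu [2] restrict how the errors of the classifier overlap the target set. Hashimoto, Yadlowsky and Duchi [3] obtain a geometric rate under H1 with a population of roughly $V$ times a disagreement coefficient, which is not bounded in terms of $V$. RankOpt [4] uses a class containing the ranking induced by $f$, and is at least as good as random search. The closest results that rely on VC-dimension alone concern active learning: a fixed member of a VC family can be learnt with error $o(1/m)$ from $m$ labels [5], [6]. These results give no polynomial gain, and they concern a single set lying in $F$.

Our aim is to find what VC-dimension alone gives in optimization. We drop H2 and H3, and weaken H1 to the following, where $C\ge1$ and $0<\beta\le1$.

**Hypothesis H$(C,\beta)$:** every sublevel set of measure $\epsilon\in(0,1)$ is contained in a member of $F$ of measure at most $C\epsilon^\beta$.

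H1 implies H$(1,1)$. Under H$(C,\beta)$, the sublevel sets themselves may be too irregular to be learnt.

We assume that $f$ has no plateau, that $F,V,C,\beta$ are known, and that computation is free. Our EDA halves a bound on the quantile at each generation, as long as its populations are large enough. Theorem 1 bounds the required sizes jointly. For $\beta=1$ it yields an algorithm with
$$\limsup_{m\to\infty}\frac{\log(1/u_m)}{\log m}\ \ge\ \omega_V=\frac{V^{V/(V-1)}}{V-1}\qquad\text{almost surely.}$$
Here $\omega_2=4$, $\omega_3\approx2.6$, and $\omega_V=1+(1+o(1))\ln V/V$. Theorem 2 shows that this is optimal in the worst case over $F$, even under H1, and that the limsup cannot be replaced by a liminf. So the geometric rate of [1] in the number of evaluations does not survive the removal of H2. Alternating our algorithm with EDAL retains the guarantees of both, at twice the cost.

Several ideas are borrowed. Our counting argument adapts the polynomial proof by Hanneke, Meng, Moran and Shaeiri [7] of a Sauer lemma for the pseudo-cubes of [8]. Their lemma has one degree threshold, whereas we need one for each pair of generations. The weight update is that of the "specialists" of [9]. The lower bound is in the spirit of the tree-shaped example of [5]. The constant $\omega_V$ and the type of recursion behind it also occur in contract scheduling on $V-1$ processors [10].

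Section II defines the algorithm, Section III proves its guarantees, Section IV proves the lower bounds, and Section V concludes.

## II. DEFINITIONS AND NOTATIONS

Let $\mu$ be Lebesgue measure on $D=[0,1]^d$. The fitness $f$ is measurable and has *no plateau*: $\mu\{f=t\}=0$ for all $t$. Put $u(x)=\mu\{y:f(y)<f(x)\}$ and $Q_\epsilon=\{u\le\epsilon\}$, so that $\mu(Q_\epsilon)=\epsilon$. The family $F$ consists of measurable sets, contains $D$, and has VC-dimension at most $V$, with $V\ge2$. We write $\log$ for $\log_2$.

Let $k=V-1$ if $\beta=1$, and $k=V$ if $\beta<1$. For a number of generations $M$ and a risk $\delta\in(0,1)$, set
$$K=\ln(3M/\delta),\qquad r=\lceil\log(3CKM^2/\delta)\rceil,\qquad \Lambda=(k+1)M\,4^{k+r+2}.$$
Thus $\Lambda=2^{O(V)}(CM/\delta)^{O(1)}$. For $E\subset\{1,\dots,M\}$, let $\sigma(E)$ be the sum of the $k$ largest elements of $E$, or of all of them if there are fewer. Finally, put
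$$\omega(k,\beta)=\min_{\lambda\ge1}\frac{\lambda}{1-\beta\lambda^{-k}}=\begin{cases}1/(1-\beta)&\text{if }(k+1)\beta\le1,\\ (1+1/k)\,((k+1)\beta)^{1/k}&\text{otherwise.}\end{cases}$$
This number exceeds 1, and $\omega(V-1,1)=\omega_V$.

**The pool.** Draw $2^M$ independent uniform points, without evaluating them. Let $P_j$ consist of the first $2^j$, and let $z_j$ be the best point of $P_j$, which is almost surely unique.

**The tree.** A sequence $(y_1,\dots,y_M)$ with $y_j\in P_j$ is *admissible* if there are sets $A_1,\dots,A_M\in F$ such that:

- (A1) $y_j\in A_i$ for all $i\le j$;
- (A2) $|A_i\cap P_j|\le2^{r+j-\beta i}$ for all $i\le j$;
- (A3) if $\beta=1$, then $y_{i-r}\notin A_i$ for all $i>r$.

The prefixes of admissible sequences are the *nodes* of a tree, which is built without evaluating $f$.

For nonempty $E\subset\{1,\dots,M\}$, put $W_E(v)=1$ on nodes of length $M$, and $W_E(v)=0$ if $v$ is not a node. For a node $v$ of length $j-1$, put
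$$W_E(v)=\sum_{x\in P_j}W_E(vx)\ \text{ if }j\in E,\qquad W_E(v)=\max_{x\in P_j}W_E(vx)\ \text{ if }j\notin E .$$

**The algorithm EDAP (EDA on a Pool).**

1. Inputs: $F,V,C,\beta,M,\delta$, and population sizes $n_1,\dots,n_M$.
2. Draw the pool, and stop if no sequence is admissible. Let $v$ be the root, and set $w(E)=(2M)^{-|E|}$ for every nonempty $E$.
3. For $j=1$ to $M$:
   - For $x\in P_j$ and $E\ni j$, define
   $$\pi_{E,j}(x)=\frac{W_E(vx)}{W_E(v)},\qquad \pi_j(x)=\frac{\sum_{E\ni j}w(E)\pi_{E,j}(x)}{\sum_{E\ni j}w(E)}.$$
   - Sort $P_j$ by decreasing $\pi_j$, breaking ties by index, and evaluate the first $\min(n_j,2^j)$ points. Let $x_j$ be the best point evaluated so far.
   - Stop if $vx_j$ is not a node. Otherwise multiply $w(E)$ by $\pi_{E,j}(x_j)/\pi_j(x_j)$ for each $E\ni j$, and replace $v$ by $vx_j$.

EDAP uses fitness values only through comparisons.

## III. THEORETICAL RESULTS

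The theorem below bounds the quantile and does not localize the optimum. The sizes $p_j$ in it depend on $f$ and on the pool, and the algorithm does not know them. Corollaries 2 and 3 use population sizes chosen without this knowledge.

**Theorem 1:** *Assume H$(C,\beta)$. With probability at least $1-\delta$ over the pool, there are integers $1\le p_j\le2^j$, for $1\le j\le M$, with the following properties.*

*(a) For every $N\le M$ and all population sizes with $n_j\ge p_j$ for $j\le N$, EDAP satisfies $u(x_N)\le K2^{-N}$.*

*(b) For every nonempty $E\subset\{1,\dots,M\}$,*
$$\sum_{j\in E}\log p_j\ \le\ |E|\log\Lambda+(1-\beta)\sum_{j\in E}j+\beta\,\sigma(E).\tag{1}$$

Evaluating all of $P_j$ would cost $2^j$ at each generation. For $\beta=1$, Equation 1 says that any set of generations costs, in product and up to the factors $\Lambda$, no more than exhaustive evaluation at its last $V-1$ members.

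**Proof:** We show that the true sequence is admissible, bound $W_E$ at the root in two steps, and convert that bound into population sizes.

*Step 1: the sequence $(z_j)$ is admissible.*

Let $A_i\in F$ be a cover of $Q_{K2^{-i}}$ given by the hypothesis, with $A_i=D$ if $K2^{-i}\ge1$. These sets do not depend on the pool, and $\mu(A_i)\le CK2^{-\beta i}$.

1. The event $u(z_i)>K2^{-i}$ has probability at most $e^{-K}=\delta/(3M)$. If it occurs for no $i$, then (A1) holds, because $u(z_j)\le u(z_i)$ for $j\ge i$.
2. By Markov's inequality, each inequality in (A2) fails with probability at most $CK2^{-r}\le\delta/(3M^2)$.
3. If $\beta=1$, then $A_i$ meets $P_{i-r}$ with probability at most $CK2^{-r}$.

So with probability at least $1-\delta$, the sequence $(z_j)$ is admissible and $u(z_j)\le K2^{-j}$ for all $j$. The rest of the proof is deterministic.

*Step 2: short lines exist.*

Put $\Gamma=(k+1)2^{k+2r+1}$ and $L_{ij}=\lceil\Gamma2^{j-\beta i}\rceil$ for $i\le j$. Fix a node $v$ of length $i-1$ and a set $B\subset\{i,\dots,M\}$ with $|B|=k+1$. Let $G$ be a nonempty set of restrictions to $B$ of admissible sequences extending $v$. A *$j$-line* of $G$ is an equivalence class for agreement outside coordinate $j$. We claim:
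$$\text{for some }j\in B,\text{ some }j\text{-line of }G\text{ has at most }L_{ij}\text{ elements.}\tag{2}$$

If $\beta=1$ and $i\le r$, this holds because $L_{ij}\ge2^j$. In the other cases, suppose that it fails. For each $y\in G$, fix an admissible sequence extending $v$ with restriction $y$, and sets $A_1(y),\dots,A_M(y)$ witnessing its admissibility. Put
$$S(y)=A_i(y)\ \text{ if }\beta<1,\qquad S(y)=A_i(y)\cup A_{i-r}(y)\ \text{ if }\beta=1.$$
By (A2), $|S(y)\cap P_j|\le2^{2r+1+j-\beta i}$ for $j\in B$.

Let $Y$ be uniform in $G$. For $T\subset B$, obtain $Y^T$ from $Y$ as follows: for each $j\in T$ in increasing order, move to a uniform element of the current $j$-line. Each move has a symmetric transition matrix. Hence $(Y,Y^T)$ can also be generated by drawing $Y^T$ uniformly and making the moves in reverse order.

In this reverse process, $S(Y^T)$ is fixed at the start. Each coordinate $j\in T$ is then redrawn exactly once, uniformly among more than $L_{ij}$ values. Therefore
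$$P\big(Y_j\in S(Y^T)\big)<\frac{2^{2r+1}}{\Gamma}=\frac1{(k+1)2^k}\qquad(j\in T).$$
There are $(k+1)2^k$ pairs $(T,j)$ with $j\in T$. So there is an outcome in which $Y_j\notin S(Y^T)$ for all of them.

For $j\in B\setminus T$ we have $Y_j=Y^T_j$. By (A1), in this outcome $A_i(Y^T)$ contains $Y_j$ exactly when $j\notin T$. If $\beta<1$, then $F$ shatters the $V+1$ points $Y_j$, a contradiction.

If $\beta=1$, the set $A_{i-r}(Y^T)$ also contains $Y_j$ exactly when $j\notin T$. Let $z$ be entry $i-r$ of $v$. It lies in $A_{i-r}(Y^T)$ by (A1), and outside $A_i(Y^T)$ by (A3). Thus $F$ realizes all $2^{V+1}$ patterns on $z$ and the $V$ points $Y_j$, again a contradiction. This proves (2).

*Step 3: counting.* We show that
$$W_E(\text{root})\le(2^{k+2}\Gamma)^{|E|}\;2^{(1-\beta)\sum_{j\in E}j+\beta\sigma(E)}.\tag{3}$$

Prune the tree by keeping, at each generation outside $E$, only one child that maximizes $W_E$. The pruned tree has $W_E(\text{root})$ leaves. Among its nodes of a given length, each is determined by its coordinates in $E$. Let $\mathcal Y$ be the set of restrictions of the leaves to $E$, so that $|\mathcal Y|=W_E(\text{root})$.

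Identify pool points with their indices. By interpolation, the monomials $y^e=\prod_{j\in E}y_j^{e_j}$ with $0\le e_j<2^j$ span $\mathbb R^{\mathcal Y}$. All monomials below obey these degree bounds. For $i\in E$, put
$$H_i(e)=\{j\in E:\ j\ge i,\ e_j\ge L_{ij}\}.$$
Call $e$ *light* if $|H_i(e)|\le k$ for all $i\in E$. We first prove that the light monomials span $\mathbb R^{\mathcal Y}$.

Suppose $B\subset H_i(e)$ with $|B|=k+1$. Fix the coordinates in $E$ before $i$, which fixes the node of length $i-1$. Let $G$ be the set of restrictions to $B$ of the corresponding elements of $\mathcal Y$.

The monomials in $(y_j)_{j\in B}$ whose exponent in some $y_j$ is below $L_{ij}$ span $\mathbb R^G$. Otherwise some nonzero $\psi\in\mathbb R^G$ is orthogonal to all of them. The indicator of a $j$-line is a polynomial in the other coordinates. So on every $j$-line,
$$\sum_y\psi(y)\,y_j^{\,n}=0\qquad(0\le n<L_{ij}).$$
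By Vandermonde's determinant, $\psi$ either vanishes on that line or has more than $L_{ij}$ nonzero values on it. The support of $\psi$ then contradicts (2).

Rewrite $\prod_{j\in B}y_j^{e_j}$ in this way for each value of the coordinates before $i$. Join these expressions using the indicators of those values, which are polynomials in the coordinates before $i$. On $\mathcal Y$, this writes $y^e$ as a combination of monomials $y^{e'}$ such that:

- $e'_j=e_j$ whenever $j\ge i$ and $j\notin B$;
- $e'_j<L_{ij}$ for some $j\in B$.

Hence $H_i(e')\subsetneq H_i(e)$. For $i'>i$ we have $H_{i'}(e')\subset H_{i'}(e)$, because any $j\in B$ with $j\ge i'$ already satisfies $e_j\ge L_{ij}\ge L_{i'j}$. So the vector $(|H_i|)_{i\in E}$, read from the largest $i$ downwards, decreases lexicographically. The rewriting terminates, and the light monomials span.

It remains to count them. Since $L_{ij}$ is nonincreasing in $i$, we have $H_i\setminus\{i\}\subset H_{i'}$ when $i'$ is the successor of $i$ in $E$. Choosing the sets from the largest $i$ downwards shows that light exponents give at most $2^{(k+1)|E|}$ sequences $(H_i)$.

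Fix such a sequence. Let $a(j)$ be the largest $i\in E$ with $i\le j$ and $j\notin H_i$, or $0$ if there is none. Then $e_j$ takes at most
$$2\Gamma\,2^{j-\beta a(j)}=2\Gamma\,2^{(1-\beta)j+\beta(j-a(j))}$$
values. Moreover, $j\in H_i$ exactly when $a(j)<i\le j$. Write $i^-$ for the predecessor of $i$ in $E\cup\{0\}$. Then
$$\sum_{j\in E}(j-a(j))=\sum_{i\in E}|H_i|\,(i-i^-)\le\sum_{i\in E}\min\big(k,|E\cap[i,M]|\big)(i-i^-)=\sigma(E).$$
This proves Equation 3.

*Step 4: population sizes.*

Compute the distributions $\pi_j$ along the path $x_j=z_j$, and let $p_j$ be the position of $z_j$ in the sorted list at generation $j$. Then $p_j\le2^j$ and $p_j\le1/\pi_j(z_j)$. If $n_j\ge p_j$ for $j\le N$, induction shows that EDAP follows this path up to generation $N$. This gives (a).

The initial weights sum to $(1+1/(2M))^M-1<1$, and each update preserves their sum. The final weight of $E$ is therefore at most 1:
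$$(2M)^{-|E|}\prod_{j\in E}\frac{\pi_{E,j}(z_j)}{\pi_j(z_j)}\le1 .$$
Along the path, $W_E$ never increases and ends at 1. Telescoping gives $\prod_{j\in E}\pi_{E,j}(z_j)\ge1/W_E(\text{root})$. Hence $\prod_{j\in E}p_j\le(2M)^{|E|}W_E(\text{root})$. Since $2M\cdot2^{k+2}\Gamma=\Lambda$, Equation 3 gives (b). ∎

**Corollary 1 (few generations are expensive):** *On the event of Theorem 1, for every integer $J\ge1$, fewer than $J$ generations have $p_j>\Lambda\,2^{(1-\beta)j+\beta kM/J}$.*

**Proof:** A set of $J$ such generations would violate Equation 1, since $\sigma(E)\le kM$. ∎

**Corollary 2 (constant population):** *Let $1<\omega<\omega(k,\beta)$. There is an integer $J$, depending only on $k,\beta,\omega$, with the following property. Let $t_0\ge J\log(2\Lambda)$ be an integer, and suppose $M\ge\omega^Jt_0$. On the event of Theorem 1, there is an integer $t\in[t_0,\omega^Jt_0]$ such that EDAP with constant population $p=2^t$ reaches quantile at most $2Kp^{-\omega}$ in $\lfloor\omega t\rfloor$ generations.*

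*For $\beta=1$ and $\omega=1+1/V$, it suffices that $t_0\ge V^2\log(2\Lambda)$ and $M\ge3t_0$, and then $t\le3t_0$.*

**Proof:** Let $N(t)$ be the largest $N\le M$ with $p_1,\dots,p_N\le2^t$. By (a), it suffices to find $t$ with $N(t)+1>\omega t$. Suppose that $N(t)+1\le\omega t$ for all integers $t\in[t_0,\omega^{J-1}t_0]$.

Set $t_1=t_0$, and for $a=1,\dots,J$ define
$$j_a=N(t_a)+1,\qquad t_{a+1}=\lceil\log p_{j_a}\rceil .$$
By induction, $t_a<t_{a+1}\le j_a\le\omega t_a\le\omega^at_0\le M$, so these numbers are well defined. The $j_a$ increase strictly, because $p_j\le2^{t_{a+1}}$ for all $j\le j_a$.

Put $T_n=t_1+\dots+t_n$. For $k<n\le J$, Equation 1 with $E=\{j_1,\dots,j_n\}$ gives
$$T_{n+1}-t_0\le n\log(2\Lambda)+\omega\,(T_n-\beta T_{n-k}).\tag{4}$$

Fix $\omega'\in(\omega,\omega(k,\beta))$. Choose $n_0>k$ with $\omega\le\omega'(1-2/(n_0+1))$. We have $n\log(2\Lambda)\le t_0\le T_{n+1}/(n+1)$. So for $n_0\le n\le J$, the ratios $\rho_n=T_{n+1}/T_n$ satisfy
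$$1<\rho_n\le\omega'\Big(1-\frac{\beta}{\rho_{n-1}\cdots\rho_{n-k}}\Big).$$
Let $\theta=\omega'/\omega(k,\beta)<1$. If the $k$ previous ratios are at most $\lambda$, then $\lambda>1$ and $\rho_n\le\omega'(1-\beta\lambda^{-k})\le\theta\lambda$. By induction, $\rho_n\le\omega'\theta^q$ for $n_0+qk\le n\le J$. Choose $q$ with $\omega'\theta^q\le1$, and take $J=n_0+qk$. Then $\rho_J\le1$, a contradiction.

For the last statement, make the same construction with $J=V$, noting that $\omega^V<3$. Equation 4 with $n=V$ gives
$$t_{V+1}\le V\log(2\Lambda)+\frac{t_2+\dots+t_V}{V}\le V\log(2\Lambda)+\frac{V-1}{V}\,t_{V+1}.$$
Thus $t_{V+1}\le V^2\log(2\Lambda)\le t_0$, a contradiction. ∎

**Corollary 3 (unlimited run):** *There is a comparison-based algorithm, depending only on $F,V,C,\beta$, such that for every $f$ without plateau satisfying H$(C,\beta)$,*
$$\limsup_{m\to\infty}\frac{\log(1/u_m)}{\log m}\ge\omega(k,\beta)\qquad\text{almost surely.}$$

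**Proof:** Take all pools as prefixes of one infinite uniform sample. In epoch $t=1,2,\dots$, run EDAP with population $2^t$ for each $2\le M\le t^2$, using $\delta=M^{-2}$. The first $t$ epochs use at most $t^52^t$ evaluations. By the Borel–Cantelli lemma, almost surely the event of Theorem 1 holds for all large $M$.

Fix $1<\omega<\omega(k,\beta)$. For large $t_0$, the choice $M=\lceil\omega^Jt_0\rceil\le t_0^2$ meets the conditions of Corollary 2, since $\log\Lambda=O(\log M)$. So infinitely many epochs $t$ end with quantile $O(2^{-\omega t}\log t)$. Let $\omega$ tend to $\omega(k,\beta)$. ∎

**Some families covered by the hypothesis:**

By John's theorem [11], a convex body lies in an ellipsoid of at most $d^d$ times its volume. If every sublevel set is a union of at most $l$ convex sets, then H$(ld^d,1)$ therefore holds for unions of $l$ ellipsoids, the multimodal model of [1]. This family has $V=O(ld^2\log(l+1))$ [12], and H1 generally fails for it. Likewise, suppose $\|x-x^*\|^2\le f(x)\le c\|x-x^*\|^2$ with $x^*\in D$. Then H$(c^{d/2},1)$ holds for balls, however rugged $f$ is. Particular families may of course allow faster rates than our general bound.

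For $\beta=1$, Corollary 1 has two consequences for the population size:

- More than half of the generations need at most $4^V\Lambda$ points. For fixed $V,C,\delta$, this is polylogarithmic in the inverse of the final quantile bound.
- For any $\gamma>0$, at most $(V-1)/\gamma$ generations need more than $\Lambda2^{\gamma M}$ points, however large $M$ is.

## IV. LOWER BOUNDS

We work on $D=[0,1)$; cylinders give the same result in any dimension. In this section $k=V-1$ for every $\beta$. Algorithms may be randomized, know $F$, and read exact fitness values.

**Theorem 2:** *Let $V\ge2$ and $0<\beta\le1$. There is a family $F$ of unions of at most $V$ intervals, of VC-dimension at most $V$, with the following property. For every algorithm there is a fitness without plateau, satisfying H$(8V,\beta)$, and also H1 if $\beta=1$, for which*
$$\limsup_{m\to\infty}\frac{\log(1/u_m)}{\log m}\le\omega(V-1,\beta)\qquad\text{almost surely.}$$
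*For another such family, the same statement holds with the conclusion $\liminf_m\log(1/u_m)/\log m\le1$.*

**Proof:**

*Step 1: the family.*

Split $D$ into $k$ equal *tracks*, named $R_0,R_{-1},\dots,R_{1-k}$ from left to right. An index $a\ge1-k$ belongs to the track whose index is congruent to $a$ modulo $k$. A *cell of order $n$* is one of the $2^n$ equal half-open subintervals of a track.

Fix integers $0=s_0<s_1<\cdots$. Put $\ell_a=\lfloor\beta s_a\rfloor$, with $\ell_a=0$ for $a<0$. An *$a$-cell* is a cell of order $\ell_a$ in the track of $a$. A *set of stage $a$* is a set
$$I\cup R_{a+1}\cup\dots\cup R_{a+k},$$
where each $R_b$ is a $b$-cell, $R_{a+k}\subset R_a$, and $I$ is an initial segment of $R_a$. Let $F$ consist of $\emptyset$ and all these sets. It contains $D$.

*Step 2: its VC-dimension.*

In any track, a set $S$ of stage $a$ has the form $I'\cup R'$. Here $b\in[a,a+k-1]$ is the index belonging to that track, $I'$ is an initial segment of a $b$-cell $R$, and $R'\subset R$ is a $(b+k)$-cell. Moreover, $I'=R$ unless $b=a$.

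For $x<x'$ in one track, let $g(x,x')$ be the largest $b$ for which they share a $b$-cell. The description above gives two facts:

1. If $x,x'\in S$, then $a\le g(x,x')$.
2. If $x\notin S$ and $x'\in S$, then $a\ge g(x,x')$. Indeed, if $a<g(x,x')$, then $x$ lies in whichever of $I'$ and $R'$ contains $x'$, or else $I'=R$ contains both points.

Among $k+2$ points, either two tracks contain two points each, or one track contains three.

In the first case, call the pairs $x<x'$ and $y<y'$. Their values of $g$ differ, say $g(x,x')<g(y,y')$. By facts 1 and 2, no set contains $x,x',y'$ without $y$.

In the second case, call the points $x_1<x_2<x_3$. If $g(x_1,x_3)<g(x_2,x_3)$, the same facts exclude the trace $\{x_1,x_3\}$. Otherwise, for every $b$, a $b$-cell containing $x_2$ and $x_3$ also contains $x_1$. The trace $\{x_2,x_3\}$ would then force $x_1\in R\setminus I'$, hence $x_2,x_3\in R'$, hence $x_1\in R'$, a contradiction.

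So the VC-dimension is at most $k+1=V$.

*Step 3: a random fitness.*

For $a\ge1$, draw $R_a$ uniformly among the $a$-cells in $R_{a-k}$. For $a\ge0$ and $s_a\le i<s_{a+1}$, let $I_i$ be the leftmost cell of order $\lfloor\beta i\rfloor$ in $R_a$. Draw $U_i$ uniformly among the cells of order $i$ in $I_i$. Each draw uses fresh randomness.

Put $U_{-1}=D$, and define
$$f(x)=2^{-i}(1+x),\qquad i=\max\{n:x\in U_n\}.$$
Set $f=0$ on the null set where the maximum does not exist. Then $f$ has no plateau. For $\epsilon\in(0,1)$, there are $i\ge-1$ and $c\in[0,1)$ such that
$$Q_\epsilon=(U_i\cap[0,c])\cup\bigcup_{n>i}U_n,\qquad\text{and so}\qquad \epsilon\ge2^{-i-1}/k .$$

If $s_a\le i<s_{a+1}$, this set lies in $I_i\cup R_{a+1}\cup\dots\cup R_{a+k}\in F$, whose measure is at most $4\cdot2^{-\beta i}\le8k\epsilon^\beta$. If $i=-1$, then $D$ is a suitable cover. Thus H$(8V,\beta)$ holds.

If $\beta=1$, then $U_n=I_n$ for $n\ge0$, and $Q_\epsilon$ is itself a set of stage $a$. When $i=-1$, this stage is the index $a\le0$ of the track containing $c$. Thus H1 holds.

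*Step 4: the probability of progress.*

Fix $a\ge1$ and put $Z=\bigcup_{i\ge s_a}U_i$. Every point outside $Z$ has quantile at least $2^{-s_a}/k$. Condition on the seed of the algorithm, on the $R_b$ with $b<a$, and on the $U_i$ with $i<s_a$. Outside $Z$, the fitness agrees with a function fixed by this conditioning. So the algorithm follows a fixed sequence of points until it first hits $Z$.

A fixed point $x$ in the track of $b\in[a,a+k-1]$ can lie in $Z$ only if $x\in R_b$. This has probability at most $2^{\ell_{b-k}-\ell_b}$. Given all the cells $R_b$, the point lies in $U_i$ with probability at most $2^{-(1-\beta)i}$ for $i\ge s_a$. Hence
$$P\big(u_m<2^{-s_a}/k\big)\le m\,q_a,\qquad q_a=\max_{a\le b<a+k}2^{\ell_{b-k}-\ell_b}\cdot\min\Big(1,\sum_{i\ge s_a}2^{-(1-\beta)i}\Big).$$

Put $m_a=\lfloor1/(a^2q_a)\rfloor$. By the Borel–Cantelli lemma and Fubini's theorem, there is a fixed $f$ for which, almost surely,
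$$u_{m_a}\ge2^{-s_a}/k\quad\text{for all large }a.\tag{5}$$

*Step 5: the choice of scales.*

Let $\lambda\ge1$ attain the minimum defining $\omega(k,\beta)$, and take $s_a=\lceil a^2\lambda^a\rceil$. Then $\log m_a=(1-\beta\lambda^{-k}+o(1))s_a$. For large $m$, let $a$ be the least index with $m\le m_a$. Equation 5 gives
$$\frac{\log(1/u_m)}{\log m}\le\frac{s_a+\log k}{\log m_{a-1}}\ \longrightarrow\ \frac{\lambda}{1-\beta\lambda^{-k}}=\omega(V-1,\beta).$$

For the second statement, take $s_a=a!$ for $a\ge1$. Then $\log m_a=(1+o(1))s_a$, and Equation 5 gives the claim along the budgets $m_a$. ∎

## V. CONCLUSION

We have bounded the resources of an EDA using only small covers of the sublevel sets by a known VC family. For fitnesses without plateau, the main results are:

- a non-asymptotic inequality on the required population sizes, valid for all sets of generations at once, without H2 or H3 and with H1 weakened to H$(C,\beta)$;
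- the exact worst-case limsup exponent $V^{V/(V-1)}/(V-1)$, both under H1 and under H$(C,1)$;
- for $\beta<1$, with $C$ unrestricted, an exponent between $\omega(V,\beta)$ and $\omega(V-1,\beta)$, hence exactly $1/(1-\beta)$ when $\beta\le1/(V+1)$.

The exact exponent for $1/(V+1)<\beta<1$ remains open. The factor $\Lambda$ is exponential in $V$ and has not been optimized. EDAP is also not computationally efficient, and we do not know whether an efficient algorithm can match its number of evaluations.
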